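# A DERIVATIVE-FREE CUBIC REGULARIZATION METHOD WITH CONVERGENT ITERATES FOR $C^p$ SYSTEMS OF EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^n$ be of class $C^p$, where $n,p\ge2$, and suppose that $\Phi=\frac12\|F\|^2$ attains its minimum. We add a grid search to a derivative-free cubic regularization method and prove that the whole sequence of iterates converges to a global minimizer of $\Phi$, hence to a root whenever one exists. No Łojasiewicz inequality, error bound or isolation of solutions is assumed. After $N$ exact evaluations of $F$, the gradient of $\Phi$ at the current iterate is $O(\omega(N)N^{-p/(n-1)})$. Here $\omega$ is any prescribed function increasing to infinity, and the constant depends on $F$. The exponent doubles for solvable systems with $n(n-1)\ge p(n+3)$. We prove that both exponents are optimal among methods whose iterates always converge, even if randomization and derivatives are allowed. In particular, for $n\ge6$, every method with the usual $O(\varepsilon^{-2})$ evaluation bound has divergent iterates on some $C^2$ system. Our method converges quadratically if its limit is a root at which a local error bound holds.

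**Keywords.** Convergence of iterates; Cubic regularization; Derivative-free method; Lower complexity bound; Nonlinear equations.

## 1. INTRODUCTION

This paper concerns the system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$, $n\ge2$, is accessible only through its values. The associated merit function is $\Phi=\frac12\|F\|^2$.

Huang [1] combined interpolation models with cubic regularization [2, 3]. When $F\in C^2$, the initial level set and the model Hessians are bounded, and the subproblems are solved accurately enough, the main result of [1] states that $\nabla\Phi(x_k)\to0$ (Theorem 3.14 and Corollary 3.15). Quadratic convergence is then derived at a nonsingular root. The global result gives no rate. It also allows the iterates to have no limit, or to approach a point that does not solve (1.1).

For related methods, rates and convergence of the iterates have been studied separately. Derivative-free Gauss–Newton methods reach $\|\nabla\Phi\|\le\varepsilon$ in $O(\varepsilon^{-2})$ evaluations [4]. Better exponents are possible on a cube of fixed dimension, as Vavasis [5] first showed. The trapping algorithms of Bubeck and Mikulincer [6] and of Hollender and Zampetakis [7] led to the bound $O(\varepsilon^{-(n-1)/2})$. Zhou, Sugiyama and Suzuki [8] extended it to higher smoothness, and it is nearly optimal for algorithms with few parallel rounds [9]. Sequential algorithms are much faster when $n$ is large; see [6] and the recent preprints [10, 11, 12]. These results concern one prescribed tolerance. They do not make the outputs converge as $\varepsilon\to0$.

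Convergence of the iterates is usually obtained from analyticity, a Kurdyka–Łojasiewicz inequality or an error bound [13, 14, 15]. Without such conditions, there are counterexamples for particular methods [13, 16].

We determine how fast a method can be if its iterates must always converge. For an integer $p\ge2$, consider the condition

$$n(n-1)\ge p(n+3), \tag{1.2}$$

which means $n\ge5$ when $p=2$, and put

$$\theta=\frac{p}{n-1},\qquad \theta'=\begin{cases}2\theta&\text{if (1.2) holds},\\ \theta+p/n&\text{otherwise.}\end{cases}$$

Suppose that $F\in C^p$ and that $\Phi$ attains its minimum. For $p=2$ this is weaker than the hypotheses of [1]. We construct a deterministic method whose iterates converge to a global minimizer. Up to an arbitrarily slowly growing factor, its gradient after $N$ evaluations is $O(N^{-\theta})$, and $O(N^{-\theta'})$ if (1.1) is solvable (Theorem 3.7).

Conversely, no method whose iterates always converge can improve on $\theta$, or on $2\theta$ for solvable systems (Theorem 5.3). Thus the optimal exponent is $\theta$ for all $n,p\ge2$, and it is $2\theta$ for solvable systems under (1.2). To our knowledge, neither the attainability of these exponents with convergent iterates nor their optimality was known. For solvable systems violating (1.2), the gap between $\theta'$ and $2\theta$ remains open.

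Several ingredients come from earlier work. The procedure Trap is the parallel trap of [7], used with higher-order models; compare [8]. Descent from a good grid point is due to Vavasis [5], and the estimates for $\|F\|$ in Lemma 3.4 are in the spirit of [17]. Choosing the first cube that has not been excluded is the leftmost-path argument of computability theory [18]. Gluing finite adversary arguments into one instance is familiar from information-based complexity [19]. The new parts are the case distinction in the proof of Theorem 3.7 and the construction in Section 5.

Our algorithm differs from that of [1], and it is not monotone. We assume exact arithmetic and count only evaluations of $F$. The search is exponentially expensive in $n$, and we make no claim about practical performance.

Section 2 states the algorithm. Sections 3 and 4 treat global and local convergence, and Section 5 proves the lower bounds.

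Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\mathscr B(x;\rho)$ is an open ball. The norm $\|\cdot\|_{C^p}$ is the largest supremum norm of the derivatives of orders $0,\dots,p$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2. PRELIMINARIES

Write $r(x)=\|F(x)\|$. Let $J_h(x)$ be the forward-difference Jacobian with increment $h>0$. For $\sigma>0$, let $s(x,h,\sigma)$ be the minimizer of the strictly convex cubic model

$$\frac12\|F(x)+J_h(x)s\|^2+\frac\sigma3\|s\|^3. \tag{2.1}$$

With $F=F(x)$ and $J=J_h(x)$, it satisfies

$$J^\top(F+Js)=-\sigma\|s\|s,\qquad \|F\|^2=\|F+Js\|^2+\|Js\|^2+2\sigma\|s\|^3. \tag{2.2}$$

A *cube of generation* $j\ge0$ is a set $2^{-j}(w+[0,1]^n)$ with $w\in\mathbb Z^n$. Enumerate the cubes of generation $0$. Order each later generation by parent first, and lexicographically among children of one parent. Every cube then has finitely many predecessors in its generation.

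Fix a set in $[0,1]^n$ that is poised for interpolation of degree $p-1$. Let $P_Q$ interpolate $F$ on the scaled copy of this set in $Q$, and put

$$M_j(u)=\min\{\|P_Q(u)\|: Q\text{ has generation }j,\ u\in Q\}.$$

This model of $r$ is lower semicontinuous. To *probe* $Q$ on a closed set $S$ meeting it, we compute a minimizer $y_Q$ of $\|P_Q\|$ over $Q\cap S$ and evaluate $F(y_Q)$. We call $y_Q$ the *probe point* and $r(y_Q)$ the *value* of $Q$.

Given positive integers $q$ and $\lambda$, define

$$\Delta=\lambda q^{-p/n},\qquad \eta=\lambda q^{-\theta},\qquad \tau=\lambda\eta,\qquad \mu=2\sqrt{\Delta/q}. \tag{2.3}$$

Note that $\eta\le\Delta$. The algorithm uses two procedures.

**Descent$(y)$.** Start with $x=y$. Repeat the following at most $q$ times: compute $s=s(x,\mu,\lambda r(x)/\mu)$, replace $x$ by $x+s$, and stop if $\|s\|\le\mu$. Return $x$.

**Trap$(y,R)$.** Here $R\ni y$ is a closed axis-parallel cube of side at most $1$. Start with $x=y$ and $\nu=\tau$. While the longest side $\ell$ of the box $R$ exceeds $\tau^2$, perform (a) and (b). Then return $x$.

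(a) Let $E$ be the union of the two cross-sections that divide $R$ into thirds along a longest side. Put $\delta=\tau\ell^{3/2}$, let $j\ge0$ be least with $\lambda2^{-pj}\le\delta$, and set
$$W=\{u\in E: M_j(u)+\delta\le r(x)-\nu\|u-x\|\}.$$
If $W\ne\emptyset$, replace $x$ by a minimizer of $M_j$ on the compact set $W$.

(b) Remove from $R$ an outer third that is farthest from $x$, keeping $R$ closed. Add $13\delta/\ell$ to $\nu$.

**Algorithm B.** Derivative-free cubic regularization with an ordered search.

**Step 0.** Choose $x_0$ and a nondecreasing integer-valued function $\lambda(N)\ge6$ with $\lambda(N)\to\infty$ and $\lambda(N)=O(\log N)$. Evaluate $F(x_0)$ and set $k=0$.

**Step 1.** Let $N_k$ be the number of evaluations made so far. Put $q=N_k$, $\lambda=\lambda(q)$ and $s_k=s(x_k,r(x_k),r(x_k))$. If
$$r(x_k+s_k)\le\min\{r(x_k)/2,\ q^{-\theta'}\}, \tag{2.4}$$
set $x_{k+1}=x_k+s_k$ and go to Step 5.

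**Step 2.** Put $a=\lceil(\log_2q)/n\rceil$ and $b=\lceil(\log_2q)/(n-1)\rceil$. Probe, on $S=\mathbb R^n$, every cube of generation $a$ contained in $[-\lambda,\lambda]^n$. Let $v$ be the least value, and reset $v=0$ if $v\le\Delta$. Select the first cube with value at most $v+\Delta$. Let $y$ be its probe point, and let $A_0\supset\dots\supset A_a$ be its ancestors, ending with the cube itself.

**Step 3.** Put $h=q^{-2\theta}$. Put $\varepsilon=\lambda^5q^{-\theta}$ if $v>0$, and $\varepsilon=\lambda^5q^{-2\theta}$ if $v=0$. For $i=0,\dots,\min\{\lambda,a\}$, do the following.

- Probe on $\partial A_i$ all cubes of generation $b$ that meet $\partial A_i$. Let $v_i$ be the least value. If $v_i>v+\eta$, pass to the next $i$.
- Let $y_i$ be the probe point of the first of these cubes with value at most $v_i+\eta$. Compute $z=\mathrm{Trap}(y_i,\ y_i+[-3/\lambda,3/\lambda]^n)$.
- If $\|J_h(z)^\top F(z)\|\le\varepsilon$, set $x_{k+1}=z$ and go to Step 5.

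**Step 4.** If (1.2) holds, set $x_{k+1}=\mathrm{Descent}(y)$. Otherwise set $x_{k+1}=\mathrm{Trap}(y,A_i)$, where $i$ is the largest index with $v_i>v+2\Delta$; if there is no such index, set $x_{k+1}=y$.

**Step 5.** Increase $k$ by one and return to Step 1.

If an exact root is evaluated, all later iterates are set equal to it. Our conclusions are then trivial, so we exclude this case. An iteration that reaches Step 2 is called a *search iteration*.

The idea is as follows. Step 2 identifies, in the limit, a fixed chain of cubes containing a minimizer. If the boundary of one of them contains a minimizer, we can follow that minimizer by an $(n-1)$-dimensional search. Otherwise all these boundaries are barriers, and they force convergence.

## 3. MODEL PROPERTIES AND GLOBAL CONVERGENCE

**Assumption 3.1.** $F\in C^p(\mathbb R^n)$, and the set $X_*$ of global minimizers of $\Phi$ is nonempty.

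Put $r_*=\min r$. In this section and the next, constants may depend on $F$ and on the data of Step 0, but not on $k$. As $k\to\infty$, we have $q,\lambda\to\infty$, and all quantities in (2.3) tend to zero.

**Lemma 3.2.** *Let Assumption 3.1 hold and let $K$ be compact. For every cube $Q$ of generation $j$ meeting $K$,*
$$\max_Q\|F-P_Q\|\le C2^{-pj},\qquad r(y_Q)\le\min_{Q\cap S}r+C2^{-pj}. \tag{3.1}$$
*For $x\in K$, $0<h\le1$ and $\|s\|\le1$,*
$$\begin{aligned}\|J_h(x)-\nabla F(x+s)\|&\le C(h+\|s\|),\\ \|F(x+s)-F(x)-J_h(x)s\|&\le C(h+\|s\|)\|s\|.\end{aligned} \tag{3.2}$$

*Proof.* Interpolation reproduces the Taylor polynomial of degree $p-1$, and its operator norm is invariant under scaling. This gives the first bound in (3.1). The second follows because $y_Q$ minimizes $\|P_Q\|$. The bounds (3.2) follow from the Lipschitz continuity of $\nabla F$ on bounded sets. □

For a nonempty closed set $Z$, let $Q_j(Z)$ be the first cube of generation $j$ that meets $Z$. Some child of $Q_j(Z)$ meets $Z$, and no child of an earlier cube does. Hence these cubes are nested, and they shrink to a point $\pi(Z)\in Z$.

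**Lemma 3.3.** *Let $S$ be closed and $Z=S\cap X_*\ne\emptyset$. Let $j_l\to\infty$ and $t_l\to r_*$. For each $l$, probe on $S$ a finite family of cubes of generation $j_l$. Suppose that it contains $Q_{j_l}(Z)$, with value at most $t_l$. Then, for each fixed $i$ and all large $l$, the first cube with value at most $t_l$ is a descendant of $Q_i(Z)$. In particular, its probe point tends to $\pi(Z)$.*

*Proof.* The selected cube does not come after $Q_{j_l}(Z)$. Its ancestor of generation $i$ therefore does not come after $Q_i(Z)$. The union of the predecessors of $Q_i(Z)$, intersected with $S$, is compact and disjoint from $X_*$. Thus $r>t_l$ on this set for large $l$, and the ancestor cannot be one of these predecessors. □

From now on, put $Q_i=Q_i(X_*)$ and $K=Q_0+[-1,1]^n$. The next two lemmas describe the procedures.

**Lemma 3.4.** *Under Assumption 3.1, the following holds for all large $k$. Let $x\in K$, $r(x)>0$ and $s=s(x,\mu,\lambda r(x)/\mu)$.*

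(i) *If $\|s\|>\mu$, then $r(x+s)\le r(x)-\|s\|^2$.*

(ii) *If $\|s\|\le\mu$, then $\|\nabla\Phi(x+s)\|\le C(\lambda r(x)\mu+\mu^2)$.*

*Proof.* By (2.2),
$$\|F+Js\|\le\sqrt{r(x)^2-2\sigma\|s\|^3}\le r(x)-\lambda\|s\|^3/\mu.$$
If $\|s\|>\mu$, this gives $\lambda\|s\|^2\le r(x)$, so $\|s\|\le1$ for large $\lambda$. Then (3.2) yields $r(x+s)\le r(x)-(\lambda-2C)\|s\|^2$, which proves (i).

For (ii), write
$$\nabla\Phi(x+s)=J^\top(F+Js)+(\nabla F(x+s)-J)^\top(F+Js)+\nabla F(x+s)^\top(F(x+s)-F-Js).$$
By (2.2) and (3.2), the three terms have norms at most $\lambda r(x)\mu$, $Cr(x)\mu$ and $C\mu^2$. □

**Lemma 3.5.** *Under Assumption 3.1, the following holds for all large $k$. Suppose that $R\subset K$ and*
$$r(u)>r(y)-\tau\|u-y\|\quad\text{for all }u\in\partial R. \tag{3.3}$$
*Then $z=\mathrm{Trap}(y,R)$ satisfies $\|\nabla\Phi(z)\|\le C(r(y)\tau+\tau^2)$.*

*Proof.* For large $\lambda$, (3.1) gives $|M_j-r|\le\delta$ on $E$ in every pass. We show that the passes preserve the property
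$$r(u)>r(x)-\nu\|u-x\|\quad\text{for all }u\in\partial R. \tag{3.4}$$

Let $x'$ be the point obtained in (a). Whether or not $W$ is empty,
$$r(x')\le r(x)-\nu\|x'-x\|. \tag{3.5}$$
By the triangle inequality, (3.4) remains true on the old boundary with $x'$ in place of $x$. For $u\in E\setminus W$, (3.5) gives
$$r(u)>r(x)-\nu\|u-x\|-2\delta\ge r(x')-\nu\|u-x'\|-2\delta.$$
For $u\in W$, we have $r(u)\ge M_j(x')-\delta\ge r(x')-2\delta$. The new face lies in $E$, at distance at least $\ell/6$ from $x'$. The increase of $\nu$ in (b) therefore restores (3.4).

The longest side shrinks by the factor $2/3$ every $n$ passes. Hence $\nu\le\tau(1+13\sum\ell^{1/2})\le C\tau$ throughout.

Let $\bar u$ minimize $r(u)+\nu\|u-z\|$ over the final box. By (3.4), $\bar u$ is an interior point, and $r(\bar u)\le r(z)\le r(y)$. Either $F(\bar u)=0$ or $\|\nabla r(\bar u)\|\le\nu$. In both cases, $\|\nabla\Phi(\bar u)\|\le Cr(y)\tau$. Finally, $\|z-\bar u\|\le\sqrt n\,\tau^2$, and $\nabla\Phi$ is Lipschitz on $K$. □

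**Lemma 3.6.** *For all $k$, $N_{k+1}\le C\lambda(N_k)^nN_k$.*

*Proof.* A probe costs a bounded number of evaluations. Step 2 probes at most $(4\lambda)^nq$ cubes, and each boundary in Step 3 meets at most $Cq$ cubes. Descent costs at most $Cq$ evaluations.

Since $\tau\ge q^{-\theta}$, Trap makes $O(1+\log q)$ passes. In each pass, $\lambda/\delta\le q^\theta\ell^{-3/2}$. As $p\ge2$ and $\ell\le1$, it follows that
$$\ell2^j\le1+2q^{1/(n-1)}\ell^{1/4}.$$
The pass therefore costs at most $C(1+q\ell^{(n-1)/4})$, and these costs sum to $O(q)$. There are at most $\lambda+2$ calls of Trap. □

Let $\hat x_N$ denote the latest iterate available after $N$ evaluations, so that $\hat x_N=x_k$ for $N_k\le N<N_{k+1}$.

**Theorem 3.7.** *Let $n,p\ge2$ and let Assumption 3.1 hold. Then the iterates of Algorithm B converge to a point $x_*\in X_*$, and*
$$\|\nabla\Phi(\hat x_N)\|=O\big(\lambda(N)^{8p+5}N^{-\theta}\big). \tag{3.6}$$
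*If (1.1) is solvable, then $F(x_*)=0$, and (3.6) holds with $\theta'$ in place of $\theta$.*

*Proof.* Put $\vartheta=\theta$ if $r_*>0$, and $\vartheta=\theta'$ if $r_*=0$. We prove convergence together with the estimate
$$\|\nabla\Phi(x_{k+1})\|\le C\lambda^5q^{-\vartheta}\quad\text{for all large }k. \tag{3.7}$$

Suppose first that there are infinitely many search iterations, and consider those with large $k$. Then $Q_0\subset[-\lambda,\lambda]^n$. By (3.1), the probing errors for cubes meeting $K$ are at most $\Delta$ in Step 2 and at most $\eta$ in Step 3. Consequently,
$$r_*\le v\le r_*+\Delta,\qquad v=0\iff r_*=0,\qquad r(y)\le r_*+2\Delta.$$
Lemma 3.3 shows that $A_i=Q_i$ for each fixed $i$ and all large $k$. In particular, a point accepted in Step 3 lies in $K$. By the acceptance test and (3.2), it satisfies (3.7).

*Case 1: some $\partial Q_i$ meets $X_*$.* Take the least such $i$. For $i'<i$, we have $\min_{\partial Q_{i'}}r>r_*$, so $i'$ is eventually passed over in Step 3. For the index $i$,
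$$r_*\le v_i\le r_*+\eta\le v+\eta,\qquad r(y_i)\le r_*+2\eta.$$
Lemma 3.3 gives $y_i\to x_*:=\pi(X_*\cap\partial Q_i)$.

On the boundary of $y_i+[-3/\lambda,3/\lambda]^n$, we have $\tau\|u-y_i\|\ge3\eta$, so (3.3) holds. Lemma 3.5 and (3.2) yield
$$\|J_h(z)^\top F(z)\|\le C\lambda^4(r_*q^{-\theta}+q^{-2\theta})\le\varepsilon$$
for large $k$. Thus $z$ is accepted. Since $\|z-y_i\|\le3\sqrt n/\lambda$, the outputs of the search iterations converge to $x_*$.

*Case 2: no $\partial Q_i$ meets $X_*$.* Put $x_*=\pi(X_*)$ and fix $i$. For large $k$, we have $v_{i'}>v+2\Delta$ for all $i'\le i$. A point accepted in Step 3 therefore comes from an index greater than $i$, and it lies within $3\sqrt n/\lambda$ of $Q_i$. We claim that a point produced by Step 4 lies in $Q_i$ and satisfies (3.7).

If (1.2) fails, Step 4 calls Trap on a cube $A_{i'}\subset Q_i$. On its boundary,
$$r\ge v_{i'}-\eta>v+\Delta\ge r(y).$$
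Lemma 3.5 bounds the gradient at the output by $C\lambda^4(r_*q^{-\theta}+q^{-\theta-p/n})$, as required.

If (1.2) holds, choose $d>0$ such that $r\ge r_*+d$ within distance $d$ of $\partial Q_i$. For large $k$, the numbers $2\Delta$, $\sqrt{2\Delta}$ and $\mu$ are less than $d$. Suppose that a point $x$ of Descent satisfies $x\in Q_i$ and $r(x)\le r_*+2\Delta$, as $y$ does. Then $x$ is farther than $d$ from $\partial Q_i$. By Lemma 3.4(i), a step longer than $\mu$ decreases $r$ and has length at most $\sqrt{2\Delta}$. By induction, the whole run stays in $Q_i$.

Fewer than $2\Delta/\mu^2=q/2$ steps are longer than $\mu$, so the run ends with a step covered by Lemma 3.4(ii). Condition (1.2) gives
$$\frac{n+p}{2n}\ge\theta,\qquad \frac{n+3p}{2n}\ge2\theta.$$
Hence $\mu\le2\lambda^{1/2}q^{-\theta}$ and $\Delta\mu\le2\lambda^{3/2}q^{-2\theta}$. The final gradient is therefore at most $C\lambda^3(r_*q^{-\theta}+q^{-2\theta})$. This proves the claim. Since $i$ was arbitrary, the outputs of the search iterations converge to $x_*$.

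*Steps accepted in Step 1.* By (2.2), $\|s_k\|\le r(x_k)^{1/3}$. By (2.4), a run of consecutive accepted steps starting at $x_k$ has total length at most $Cr(x_k)^{1/3}$. If there are only finitely many search iterations, the iterates therefore converge to a root.

Suppose again that there are infinitely many. If $r_*>0$, then (2.4) eventually always fails. If $r_*=0$, the residuals of the search outputs tend to zero, and so do the lengths of the runs that follow them. In all cases, the whole sequence converges to a point of $X_*$. As it is bounded, (2.4) implies (3.7) for the steps accepted in Step 1.

Finally, let $N_{k+1}\le N<N_{k+2}$. Lemma 3.6 gives $N\le C\lambda(N)^{2n}N_k$. Since $2n\vartheta\le8p$, both rates follow from (3.7). □

**Corollary 3.8.** *Let $\omega$ be positive, nondecreasing and unbounded. The function $\lambda$ can be chosen so that, under Assumption 3.1, the iterates converge to a global minimizer and $\|\nabla\Phi(\hat x_N)\|=O(\omega(N)N^{-p/(n-1)})$. For solvable systems satisfying (1.2), the bound is $O(\omega(N)N^{-2p/(n-1)})$.*

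*Proof.* Take $\lambda(N)=6+\lfloor\min\{\log N,\omega(N)^{1/(8p+5)}\}\rfloor$. □

## 4. LOCAL CONVERGENCE

We now show that the search stops being used near a regular solution. Let $x_*$ be the limit in Theorem 3.7.

**Assumption 4.1.** $F(x_*)=0$, and $\operatorname{dist}(x,X_*)\le\kappa_{eb}\,r(x)$ near $x_*$ for some constant $\kappa_{eb}$.

This holds when $x_*$ is a root with nonsingular Jacobian, as assumed in [1]. Quadratic convergence under an error bound is known for related methods [20, 21], and we use the comparison argument of [20].

**Theorem 4.2.** *Let Assumptions 3.1 and 4.1 hold. For all large $k$, iteration $k$ is accepted in Step 1, uses $n+1$ evaluations, and satisfies*
$$\|x_{k+1}-x_*\|\le C\|x_k-x_*\|^2.$$

*Proof.* Write $r_k=r(x_k)$, and let $x_k+\bar s$ be a root nearest to $x_k$. For large $k$, we have $\|\bar s\|\le\kappa_{eb}r_k$. By (3.2), the model (2.1) with $h=\sigma=r_k$ has value at most $Cr_k^4$ at $\bar s$. The same bound holds at its minimizer $s_k$. Using (3.2) again, we obtain
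$$\|s_k\|\le Cr_k,\qquad r(x_k+s_k)\le Cr_k^2. \tag{4.1}$$

Taylor's theorem gives $-\nabla\Phi(x_k)^\top\bar s=r_k^2+O(r_k^3)$. Hence $r_k\le2\kappa_{eb}\|\nabla\Phi(x_k)\|$ for large $k$. Theorem 3.7 and $\lambda(N)=O(\log N)$ now imply $r_k^2=o(N_k^{-\theta'})$. Thus (2.4) eventually always holds, and (4.1) yields
$$\|x_{k+1}-x_*\|\le\sum_{i>k}\|s_i\|\le Cr_{k+1}\le Cr_k^2\le C\|x_k-x_*\|^2.\qquad\square$$

## 5. OPTIMALITY OF THE RATES

In this section, a *method* chooses query points adaptively, possibly using a random seed. Each query returns the value of $F$ and its derivatives up to order $p$. After $N$ queries, the method reports a point $\hat x_N$. List the queried and reported points alternately as $w_1,w_2,\dots$, so that $w_{2N}=\hat x_N$. For each $F$, these points are assumed to be random variables. We use only that $w_t$ is determined by the seed and by $F$ in arbitrarily small neighborhoods of $w_1,\dots,w_{t-1}$.

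We will move the minimizer repeatedly by a unit distance, each time through a thin cone that the method has not visited.

A *well* is a tuple $(g,z,U,\kappa)$, with $\kappa>0$, that has the following properties.

- The function $g\ge0$ is $C^\infty$, and $z$ is its only critical point.
- Both $g$ and $\|\nabla g\|$ tend to infinity at infinity.
- The set $U$ is bounded and open, and contains a closed unit segment with endpoint $z$.
- On $U$, we have $g(x)=\kappa\|x-z\|^{2p}$.

For a unit vector $e$, write $x=z+se+y$ with $y\perp e$. For $\alpha,\gamma\in(0,1]$ and $\rho\in[0,1]$, put
$$\Gamma_\rho(e)=\{x:-\rho\le s\le1+\gamma,\ \|y\|\le2\alpha(s+2\rho)\}.$$

**Lemma 5.1.** *Let $(g,z,U,\kappa)$ be a well, let $\rho>0$, and suppose that $\Gamma_\rho(e)\subset U$. Put $\tilde z=z+e$. There exist an open set $\tilde U\subset\Gamma_\rho(e)$ and $\tilde c>0$ such that, for every sufficiently small $\tilde\kappa>0$, there is a well $(\tilde g,\tilde z,\tilde U,\tilde\kappa)$ with*

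(i) *$\tilde g=g$ outside $\Gamma_\rho(e)$;*

(ii) *$\|\tilde g-g\|_{C^p}\le C_\gamma\kappa\alpha^{-p}$, where $C_\gamma$ depends only on $n,p,\gamma$;*

(iii) *$\min\{\tilde g,\|\nabla\tilde g\|\}\ge\tilde c\tilde\kappa$ outside $\mathscr B(\tilde z;1/4)$.*

*Proof.* Fix a smooth function $G$ with $G=0$ on $(-\infty,0]$, $G'>0$ on $(0,\infty)$ and $G(1)=2$. Fix a smooth nondecreasing function $\chi$ that vanishes exactly on $(-\infty,1]$, equals $1$ on $[2,\infty)$, and satisfies $\chi'(u)/\chi(u)\to\infty$ as $u\downarrow1$. The usual step function built from $\exp(-1/u)$ has these properties.

On the half-space $t:=s+2\rho>0$, define
$$d(x)=\frac{\|y\|^2}{\alpha^2t^2}+G\Big(-\frac s\rho\Big)+G\Big(\frac{s-1}\gamma\Big).$$
The set $D=\{d\le2\}$ is a compact subset of $\Gamma_\rho(e)$. The open set $\tilde U=\{d<1\}$ contains the segment $[z,\tilde z]$. Put $\varphi(x)=\tilde\kappa\|x-\tilde z\|^{2p}$, and define
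$$\tilde g=\chi(d)g+(1-\chi(d))\varphi\ \text{ on }D,\qquad \tilde g=g\ \text{ elsewhere}.$$
This function is smooth and nonnegative, equals $\varphi$ on $\tilde U$, and satisfies (i).

On $D$, we have $\|x-z\|\le3t$ and $t\le4$. The derivatives of $d$ of order $1\le i\le p$ are bounded there by $C_\gamma(\alpha t)^{-i}$. For the middle term of $d$, this holds because it vanishes unless $t\le2\rho$. The derivatives of $g$ of order $i\le p$ are bounded on $D$ by $C\kappa t^{2p-i}$. The chain and product rules therefore give
$$\|(1-\chi(d))g\|_{C^p}\le C_\gamma\kappa\alpha^{-p},$$
uniformly in $\rho$. Since $(1-\chi(d))\varphi\to0$ in $C^p$ as $\tilde\kappa\to0$, we obtain (ii) after doubling $C_\gamma$.

In the rest of the proof, constants may depend on everything except $\tilde\kappa$. For $a\in\{0,1\}$, let $X_a=(x-z-ae)\cdot\nabla$. Then
$$X_ad=\frac{2\|y\|^2}{\alpha^2t^2}\,\frac{a+2\rho}{t}+\frac{a-s}{\rho}G'\Big(-\frac s\rho\Big)+\frac{s-a}{\gamma}G'\Big(\frac{s-1}\gamma\Big).$$
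Each term is nonnegative, and the sum is positive wherever $d>0$.

The compact shell $\Sigma=\{1\le d\le2\}$ contains neither $z$ nor $\tilde z$. For small $\tilde\kappa$, we thus have $(g-\varphi)X_ad\ge c_1>0$ and $|X_ag|\le C_1$ on $\Sigma$. Moreover,
$$X_a\tilde g=\chi(d)X_ag+(1-\chi(d))X_a\varphi+\chi'(d)(g-\varphi)X_ad.$$
Choose $u_0\in(1,2)$ such that $\chi\le1/2$ and $c_1\chi'\ge C_1\chi$ on $[1,u_0]$. Where $1\le d\le u_0$,
$$X_1\tilde g\ge\tfrac12X_1\varphi=p\varphi\ge c\tilde\kappa.$$
Where $u_0\le d\le2$, and for small $\tilde\kappa$,
$$X_0\tilde g\ge2p\chi(u_0)g-C\tilde\kappa\ge c.$$
Hence $\|\nabla\tilde g\|\ge c\tilde\kappa$ on $\Sigma$. Also $\tilde g\ge\varphi\ge c\tilde\kappa$ there.

Outside $D$, both $g$ and $\|\nabla g\|$ are bounded away from zero. On $\{d\le1\}$, we have $\tilde g=\varphi$. Thus $\tilde z$ is the only critical point of $\tilde g$, and (iii) holds. □

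A method could visit the minimizer of a well exactly. A small change of variables prevents this. Fix $m\in\{1,2\}$ and write
$$F[g,\psi]=(2-m+g\circ\psi,\,0,\dots,0)^\top.$$
Recall that a $C^1$ map $\psi$ with $\|\nabla\psi-I\|\le1/2$ everywhere is a diffeomorphism of $\mathbb R^n$.

**Lemma 5.2.** *Fix a method and a well $(g,z,U,\kappa)$. Let $\psi$ be smooth with $\|\psi-\mathrm{id}\|_{C^p}\le1/4$, let $0<\delta\le1/4$, and let $M\ge0$ be an integer. There is a smooth map $\psi'$ such that $\psi'-\psi$ has compact support in $\psi^{-1}(U)$, $\|\psi'-\psi\|_{C^p}<\delta$, and the run on $F[g,\psi']$ satisfies*
$$\Pr\{\psi'(w_t)=z\text{ for some }t\le M\}<\delta.$$

*Proof.* We use induction on $M$. For $M=0$, take $\psi'=\psi$. Suppose that $\psi'$ works for $M-1$, and let $\zeta=(\psi')^{-1}(z)$. This point lies in $\psi^{-1}(U)$. By continuity of probability, there is a closed ball $B\subset\psi^{-1}(U)$ centered at $\zeta$ that is visited by $w_1,\dots,w_{M-1}$ with probability less than $\delta$.

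Let $\beta$ be smooth, supported in $B$, and equal to $1$ near $\zeta$. Choose $\zeta'$ with $\beta(\zeta')=1$ that is not an atom of the law of $w_M$, and put
$$\psi''=\psi'+\beta\,(z-\psi'(\zeta')).$$
There are only countably many atoms, so $\zeta'$ can be taken close enough to $\zeta$ that $\|\psi''-\psi\|_{C^p}<\delta$. The only preimage of $z$ under $\psi''$ is $\zeta'$.

If the first $M-1$ points avoid $B$, the runs for $\psi'$ and $\psi''$ agree through $w_M$. On this event, almost surely none of these $M$ points equals $\zeta'$. Thus $\psi''$ works for $M$. □

**Theorem 5.3.** *Let $n,p\ge2$, let $m\in\{1,2\}$, and let $\omega(N)\to\infty$. For every method there is a map $F\in C^p(\mathbb R^n;\mathbb R^n)$ with the following properties.*

(i) *$\Phi$ is coercive, and all its stationary points are global minimizers. If $m=2$, the system (1.1) is solvable.*

(ii) *With probability one, either $(\hat x_N)$ does not converge, or*
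$$\limsup_{N\to\infty}\ \omega(N)N^{m\theta}\min_{i\le N}\|\nabla\Phi(\hat x_i)\|=\infty. \tag{5.1}$$

*Proof.* We construct $F$ in stages. Stage $j\ge1$ starts with a smooth diffeomorphism $\psi_{j-1}$ and a family of wells $(g_{j,\kappa},z_j,U_j,\kappa)$, defined for all small $\kappa$, such that
$$\min\{g_{j,\kappa},\|\nabla g_{j,\kappa}\|\}\ge c_j\kappa\quad\text{outside }\mathscr B(z_j;1/4). \tag{5.2}$$
Here $z_j$, $U_j$ and $c_j>0$ do not depend on $\kappa$. Initially, $\psi_0=\mathrm{id}$, $g_{1,\kappa}=\kappa\|x\|^{2p}$, $z_1=0$ and $U_1=\mathscr B(0;2)$.

*Choice of parameters.* Since $U_j$ is open and contains a unit segment starting at $z_j$, there are $\gamma,\alpha_0\in(0,1]$ and a nonempty open subset $\Omega$ of the unit sphere such that $\Gamma_\rho(e)\subset U_j$ whenever $e\in\Omega$ and $\alpha,\rho\le\alpha_0$.

If $x\ne z_j$ lies in $\Gamma_0(e)$, the angle between $e$ and $x-z_j$ is at most $2\alpha$. For each such $x$, these directions therefore form a fraction at most $C_\Omega\alpha^{n-1}$ of $\Omega$. Choose $\epsilon\in(0,\alpha_0]$ with
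$$C_\gamma\epsilon\le2^{-j},\qquad 2C_\Omega\epsilon^{n-1}\le2^{-j-1}.$$
For an integer $T_j\ge j$, put
$$\alpha=\epsilon T_j^{-1/(n-1)},\qquad \kappa_j=\epsilon\alpha^p=\epsilon^{p+1}T_j^{-\theta}.$$
Take $T_j$ so large that $g_j:=g_{j,\kappa_j}$ is defined and
$$\omega(T_j)T_j^{m\theta}(c_j\kappa_j/2)^m\ge j. \tag{5.3}$$
This is possible because $T_j^\theta\kappa_j$ does not depend on $T_j$.

*Choice of the cone.* Apply Lemma 5.2 to $g_j$ and $\psi_{j-1}$, with $M=2T_j$ and $\delta=2^{-j-2}$. Call the resulting map $\psi_j$, and put $F_j=F[g_j,\psi_j]$. The bound $\|\psi_j-\mathrm{id}\|_{C^p}\le1/4$ is preserved from stage to stage.

Consider the run on $F_j$. Averaging over $\Omega$ gives a direction $e$ for which some $\psi_j(w_t)$, $t\le2T_j$, lies in $\Gamma_0(e)$ with probability at most
$$2^{-j-2}+2T_jC_\Omega\alpha^{n-1}<2^{-j}.$$
The sets $\Gamma_\rho(e)$ decrease to $\Gamma_0(e)$ as $\rho\downarrow0$. We can therefore fix $\rho\in(0,\alpha_0]$ such that, with $\Gamma^j=\Gamma_\rho(e)$ and $E_j=\psi_j^{-1}(\Gamma^j)$,
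$$\Pr\{w_t\in E_j\text{ for some }t\le2T_j\text{ in the run on }F_j\}<2^{-j}. \tag{5.4}$$
Lemma 5.1 now supplies the family for stage $j+1$. It satisfies
$$\|z_{j+1}-z_j\|=1,\qquad U_{j+1}\subset\Gamma^j\subset U_j,\qquad \|g_{j+1}-g_j\|_{C^p}\le2^{-j}.$$

*The limit.* The increments of $g_j$ and $\psi_j$ are summable in $C^p$. Let $g$ and $\psi$ be the limits, and put $F=F[g,\psi]$. Then $F\in C^p$, $g\ge0$ and $\|\nabla\psi-I\|\le1/4$.

For $i\ge j$, we have $g_i=g_j$ outside $\Gamma^j$. We also have $\psi_i=\psi_j$ outside $E_j$. Indeed, if this holds for $i$, then $\psi_i^{-1}(U_{i+1})\subset\psi_i^{-1}(\Gamma^j)=E_j$, so it holds for $i+1$. Consequently,
$$\psi=\psi_j\quad\text{and}\quad F=F_j\quad\text{on the open set }\mathbb R^n\setminus E_j. \tag{5.5}$$

By (5.5), $\Phi$ is coercive and has no stationary point outside $\bigcap_jE_j$. The sets $E_j=\psi^{-1}(\Gamma^j)$ are nonempty, compact and nested. At a point $x$ of their intersection, $\psi(x)\in U_j$ for all $j$, and hence
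$$g(\psi(x))=\lim_{j\to\infty}\kappa_j\|\psi(x)-z_j\|^{2p}=0.$$
This proves (i).

*The run on $F$.* Use the same seed in all runs. By (5.4) and the Borel–Cantelli lemma, almost surely the first $2T_j$ points of the run on $F_j$ avoid $E_j$ for all large $j$. By (5.5), they are then also the first $2T_j$ points of the run on $F$. Fix such a seed. In particular, no reported point is stationary.

Let $i_j\le T_j$ minimize $\|\nabla\Phi(\hat x_i)\|$ over $i\le T_j$, and suppose that (5.1) fails. Then $\|\nabla\Phi(\hat x_{i_j})\|\to0$, and therefore $i_j\to\infty$.

If $j$ is large and $\psi(\hat x_{i_j})\notin\mathscr B(z_j;1/4)$, then (5.2) and (5.5) give
$$\|\nabla\Phi(\hat x_{i_j})\|\ge(c_j\kappa_j/2)^m.$$
By (5.3) and the failure of (5.1), this happens only finitely often. Hence, for all large $j$,
$$\|\psi(\hat x_{i_{j+1}})-\psi(\hat x_{i_j})\|\ge\|z_{j+1}-z_j\|-\tfrac12=\tfrac12.$$
Thus $(\hat x_N)$ does not converge. □

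Theorem 5.3 shows that the factor $\omega$ in either bound of Corollary 3.8 cannot be replaced by $1/\omega$. This remains true if the limit need only be stationary and the rate is required only of the best iterate.

**Corollary 5.4.** *Suppose that a method satisfies $\min_{i\le N}\|\nabla\Phi(\hat x_i)\|=O(N^{-\beta})$ almost surely on every $C^p$ system with coercive $\Phi$. If $\beta>p/(n-1)$, its iterates almost surely fail to converge on some such system. If $\beta>2p/(n-1)$, that system can be chosen solvable.*

*Proof.* Apply Theorem 5.3 with $\omega(N)=N^{\beta-m\theta}$. □

The usual $O(\varepsilon^{-2})$ evaluation bound corresponds to $\beta=1/2$. For $C^2$ systems, it is therefore incompatible with guaranteed convergence of the iterates when $n\ge6$. When $n\ge10$, this is so even for solvable systems.
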